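\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}

\begin{document}

\title{Sharp Conditions for the Optimality of Myopic Sensing
in Multichannel Opportunistic Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user senses one of $n$ independent, identical two-state Markov channels in each slot and is rewarded when that channel is good. The myopic policy, which senses the channel most likely to be good, is known to be optimal when $\delta:=p_{01}-p_{11}\le0$, when $n\le3$, and when the discount factor $\beta$ is at most $1/2$. We prove that it is optimal, for every horizon and initial belief, whenever $\theta:=\beta\delta$ satisfies $\theta+\theta^3+\cdots+\theta^{2n-5}\le1$. This inequality contains the three known cases, and for each $n$ it is the best possible condition on $\theta$. In particular, the largest discount factor that guarantees optimality for all $n$ and all channels is exactly $(\sqrt5-1)/2$. For arbitrary $\beta\le1$ we prove optimality for all $n$ when $\delta\le0.68$, and we give a counterexample with $\delta=0.69$. The threshold $(\sqrt5-1)/2$ remains exact when any fixed number of channels is sensed per slot. The proofs rest on an identity that expresses the cost of a non-myopic choice through the times at which a system with one channel fewer first senses each of its channels.
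\end{abstract}

\section{Introduction}

A sender has $n$ channels at its disposal but can probe and use only one of them per slot. Each channel moves between a good state $1$ and a bad state $0$ as a Markov chain with transition probabilities $p_{ij}$, independently of the others. A probe may earn a reward now, and it also yields information for later slots. Choosing the probes is therefore a partially observable Markov decision problem \cite{SS}, and also a restless bandit problem \cite{Whittle}. The model is used for secondary access to licensed spectrum, for scheduling over fading links, and for jamming.

The myopic policy disregards the value of information. Zhao, Krishnamachari and Liu \cite{ZKL} found its structure and proved it optimal for $n=2$. The main theorem of Ahmad, Liu, Javidi, Zhao and Krishnamachari \cite{ALJZK} states that it is optimal for every $n$ if $p_{11}\ge p_{01}$. For $p_{11}<p_{01}$ they proved optimality when $n=3$ or the discount factor satisfies $\beta\le1/2$, and gave a counterexample with $n=4$, $\beta=1$ and $p_{01}-p_{11}=0.8$. Later work has extended these conditions to richer models (see Section~\ref{sec:related}). To our knowledge, the guarantees for negatively correlated channels and arbitrary $n$ have stayed at the constant $1/2$, whether stated for $\beta$ or for $p_{01}-p_{11}$.

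In this paper we determine how far the hypothesis $p_{11}\ge p_{01}$ can be relaxed. Put
\[
\delta=p_{01}-p_{11},\qquad \theta=\beta\delta .
\]
Theorem~\ref{thm:main} shows that the myopic policy is optimal if $\theta+\theta^3+\cdots+\theta^{2n-5}\le1$, and that this condition on $\theta$ is sharp for every $n$. Theorem~\ref{thm:68} shows that it is optimal for all $n$ and $\beta$ if $p_{11}\ge p_{01}-0.68$, and that $0.68$ cannot be replaced by $0.69$. Theorem~\ref{thm:k} treats a user who senses several channels per slot.

We take from \cite{ALJZK} the reduction of optimality to exchanges of neighboring channels in an ordered list. There the critical exchange is bounded by a coupling when $\delta\le0$, and by the entire future reward when $\beta\le1/2$. We instead compute it exactly (Corollary~\ref{cor:rep}). It equals the immediate gain minus one term for each of the other channels, discounted by $\theta$ per slot until that channel is first sensed. With negative correlation the myopic policy needs at least two slots to get from one new channel to the next, which accounts for the odd powers of $\theta$.

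Sections~\ref{sec:problem} and~\ref{sec:policy} describe the problem and the policy. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:68} removes the restriction on $\beta$, and Section~\ref{sec:k} treats multichannel sensing. Sections~\ref{sec:inf}--\ref{sec:concl} cover the infinite horizon, related work and conclusions.

\section{Problem Formulation}\label{sec:problem}

Slots are numbered $t=0,1,\dots$. In each slot the user senses $k$ channels, where $1\le k\le n-1$. It observes their states without error and receives one unit for each good one. We write $r(t)$ for this reward. Our main concern is $k=1$, but the basic lemmas are stated for any $k$.

The initial states are independent, and channel $i$ is good with probability $\omega_i$. The vector of conditional probabilities that the channels are good, called the belief, is a sufficient statistic \cite{SS}. In the next slot the belief of a sensed channel is $p_{11}$ after a \emph{success} (state $1$ observed) and $p_{01}$ after a \emph{failure}. The belief $w$ of an unsensed channel becomes
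\[
\tau(w)=wp_{11}+(1-w)p_{01}=p_{01}-\delta w .
\]
For $0<\beta\le1$ and a policy $\pi$, which may be randomized and history dependent, let
\[
J^\pi_T(\omega)=E^\pi\Big[\sum_{t=0}^{T-1}\beta^t r(t)\Big].
\]
We consider three problems:
\begin{align*}
\text{(P1):}&\quad \max_\pi\ J^\pi_T(\omega);\\
\text{(P2):}&\quad \max_\pi\ \lim_{T\to\infty}J^\pi_T(\omega),\qquad \beta<1;\\
\text{(P3):}&\quad \max_\pi\ \liminf_{T\to\infty}J^\pi_T(\omega)/T,\qquad \beta=1 .
\end{align*}
A policy is called \emph{optimal}, without qualification, if it solves (P1) for every $T$ and every $\omega\in[0,1]^n$.

\section{Optimal Policy and the Myopic Policy}\label{sec:policy}

\subsection{Dynamic Programming Representation}

Let $V_T$ be the optimal value of (P1). It is symmetric in its arguments, and it satisfies $V_0=0$ and
\begin{equation}\label{eq:dp}
V_T(\omega)=\max_{|A|=k}\Big\{\sum_{i\in A}\omega_i+\beta E\,V_{T-1}(\omega')\Big\},
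\end{equation}
where $\omega'$ is the random belief that results from sensing the set $A$.

\subsection{The Myopic Policy}

The myopic policy senses $k$ channels with the largest beliefs. Since the channels are identical, the rule for breaking ties does not affect its value. If $\delta\le0$, it is optimal for all $n$ and $\beta$. This is \cite[Theorem 1]{ALJZK} for $k=1$ and \cite[Theorem 1]{AL} for general $k$. \emph{In all lemmas and proofs below we therefore assume $\delta>0$.}

We use the list description of the policy \cite{ZKL,ALJZK,LLA}. Let $y=(y_1,\dots,y_m)$, $m\ge k$, list the beliefs of $m$ channels in any order. The \emph{list policy} senses the first $k$ channels. After $f$ failures and $s=k-f$ successes it continues with the list
\begin{equation}\label{eq:list}
y^+=\big(p_{01}[f],\ \tau(y_m),\tau(y_{m-1}),\dots,\tau(y_{k+1}),\ p_{11}[s]\big),
\end{equation}
where $p[f]$ stands for $f$ copies of $p$. Thus failed channels go to the front, successful ones go to the back, and the order of the unsensed ones is reversed. For $j>k$, let $j^+$ be the position in $y^+$ of the channel that had position $j$ in $y$.

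The value of the list policy over $T$ slots is given by $Z_T=0$ for $T\le0$ and
\begin{equation}\label{eq:Z}
Z_T(y)=y_1+\cdots+y_k+\beta E\,Z_{T-1}(y^+),\qquad T\ge1 .
\end{equation}
By induction, $Z_T$ is affine in each entry and symmetric in the first $k$ entries. The map $\tau$ is decreasing with values in $[p_{11},p_{01}]$. Hence $y^+$ is nonincreasing whenever $y_{k+1}\ge\cdots\ge y_m$. In particular, the list policy started from a nonincreasing list is the myopic policy.

Finally, let $u_t=\tau^t(1)$ be the belief of a channel last known to be good $t$ slots ago. By induction,
\begin{equation}\label{eq:u}
1-u_t=p_{10}\,\kappa_t,\qquad \kappa_t:=\frac{1-(-\delta)^t}{1+\delta}.
\end{equation}

\section{Optimality of the Myopic Policy Under a Sharp Condition on $\beta(p_{01}-p_{11})$}\label{sec:main}

\begin{assumption}\label{as}
The number $\theta=\beta(p_{01}-p_{11})$ satisfies
\[
\sum_{i=1}^{n-2}\theta^{2i-1}\le1 .
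\]
\end{assumption}

The assumption always holds if $p_{11}\ge p_{01}$ or $n\le3$. For $n\ge4$ it says that $\theta\le\theta_n$, where $\theta_n$ is the positive number at which equality holds. We have $\theta_4\approx0.682$, $\theta_5\approx0.637$ and $\theta_n\downarrow(\sqrt5-1)/2$.

\begin{theorem}\label{thm:main}
Let $k=1$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as} the myopic policy is optimal.
\item[(ii)] For every $n\ge4$ and $\theta\in(\theta_n,1]$ there are $\beta,p_{01},p_{11}$ with $\beta(p_{01}-p_{11})=\theta$ for which it is not optimal.
\item[(iii)] For $n\ge4$, it is optimal for all transition probabilities if and only if $\beta\le\theta_n$. It is optimal for all $n$ and all transition probabilities if and only if $\beta\le(\sqrt5-1)/2$.
\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas and an example. Until Lemma~\ref{lem:visit}, $k$ is arbitrary. For a list $y$ of $n-1$ beliefs and $1\le j\le n-1$, define
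\begin{align*}
\Delta^j_T(y)={}&Z_T(y_1,\dots,y_{j-1},1,0,y_{j+1},\dots,y_{n-1})\\
&-Z_T(y_1,\dots,y_{j-1},0,1,y_{j+1},\dots,y_{n-1}).
\end{align*}
The entry $y_j$ only holds the place of the exchanged pair, and $\Delta^j_T(y)$ does not depend on it. Since $Z_T$ is affine in each entry, putting a pair $v,w$ in place of $y_j$ gives
\begin{equation}\label{eq:swap}
Z_T(\dots,v,w,\dots)-Z_T(\dots,w,v,\dots)=(v-w)\,\Delta^j_T(y).
\end{equation}
We write $D_T=\Delta^k_T$ for the exchange of a sensed channel with an unsensed one. The first lemma is the reduction used in \cite{ALJZK,AL}.

\begin{lemma}\label{lem:swap}
If $\Delta^j_T\ge0$ on $[0,1]^{n-1}$ for all $j$ and $T$, then the myopic policy is optimal.
\end{lemma}

\begin{IEEEproof}
Any list can be sorted by exchanging neighbors that are out of order. So, by \eqref{eq:swap}, the nonincreasing rearrangement $\omega^\downarrow$ maximizes $Z_T$ among the rearrangements of $\omega$. Suppose that $V_{T-1}(\omega)=Z_{T-1}(\omega^\downarrow)$ for all $\omega$. Given a set $A$, let $y$ list the channels of $A$ first and the others after them in nonincreasing order. Then $y^+$ is nonincreasing, so the expression in braces in \eqref{eq:dp} equals $Z_T(y)$. Maximizing over $A$ gives $V_T(\omega)=Z_T(\omega^\downarrow)$.
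\end{IEEEproof}

The next lemma shows that the differences $\Delta^j_T$ satisfy a closed recursion, driven by the list policy on $n-1$ channels. Let $y^{(0)}$ and $y^{(1)}$ denote $y$ with $y_k$ replaced by $0$ and by $1$.

\begin{lemma}\label{lem:rec}
For $T\ge1$ and $y\in[0,1]^{n-1}$ we have $\Delta^j_T(y)=0$ for $j<k$, and
\begin{align}
\Delta^j_T(y)&=\theta\,E\,\Delta^{j^+}_{T-1}(y^+), && j>k,\label{eq:move}\\
\Delta^j_T(y)&=y_k\Delta^j_T(y^{(1)})+(1-y_k)\Delta^j_T(y^{(0)}), && j>k,\label{eq:aff}\\
D_T(y)&=1-\sum_{j>k}y_j\,\Delta^j_T(y^{(1)}).\label{eq:key}
\end{align}
\end{lemma}

\begin{IEEEproof}
The case $j<k$ follows from the symmetry of $Z_T$ in its first $k$ entries, and \eqref{eq:aff} holds because $Z_T$ is affine in its $k$th entry.

Let $j>k$. The two lists defining $\Delta^j_T(y)$ have the same first $k$ entries as $y$. For a given sensing outcome, their successors are obtained from $y^+$ by replacing entry $j^+$ with $(p_{01},p_{11})$ and with $(p_{11},p_{01})$, respectively. Now \eqref{eq:Z} and \eqref{eq:swap} give \eqref{eq:move}.

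For \eqref{eq:key}, condition on $f$ failures and $s$ successes among the first $k-1$ channels, and put $x=(\tau(y_{n-1}),\dots,\tau(y_{k+1}))$. The list with $(1,0)$ in positions $k,k+1$ earns one unit more in the current slot than the list with $(0,1)$. Their successors are, respectively,
\[
\big(p_{01}[f],\ x,\ p_{01},\ p_{11}[s+1]\big)
\quad\text{and}\quad
\big(p_{01}[f],\ p_{01},\ x,\ p_{11}[s+1]\big).
\]
Both arise from $z=(y^{(1)})^+=(p_{01}[f],x,p_{11}[s+1])$ by inserting one extra entry $p_{01}$. We turn the second list into the first by moving this entry through $x$, one place at a time. By \eqref{eq:swap}, passing $\tau(y_j)$ subtracts
\[
(p_{01}-\tau(y_j))\,\Delta^{j^+}_{T-1}(z)=\delta y_j\,\Delta^{j^+}_{T-1}(z)
\]
from $Z_{T-1}$. Hence $D_T(y)=1-\sum_{j>k}y_j\,\theta\,E\,\Delta^{j^+}_{T-1}(z)$, which is \eqref{eq:key} by \eqref{eq:move}.
\end{IEEEproof}

Run the list policy on $n-1$ channels from the list $y$, and write $E_y$ for the expectation. Name the channels by their initial positions. Let $y(t)$ be the list in slot $t$, and let $\sigma_j$ be the first slot in which channel $j$ is sensed. Let $I_j=1$ if $\sigma_j<\infty$ and channel $j$ has position $k$ in slot $\sigma_j$, and let $I_j=0$ otherwise. Recall that $D_S=0$ for $S\le0$. Iterating \eqref{eq:move} up to slot $\sigma_j$ and substituting in \eqref{eq:key} gives the identity on which all our results depend.

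\begin{cor}\label{cor:rep}
For $T\ge1$ and $y\in[0,1]^{n-1}$,
\begin{align}
\Delta^j_T(y)&=E_y\big[I_j\,\theta^{\sigma_j}D_{T-\sigma_j}(y(\sigma_j))\big],\qquad j>k,\label{eq:rep1}\\
D_T(y)&=1-E_{y^{(1)}}\Big[\sum_{j>k}y_j\,I_j\,\theta^{\sigma_j}D_{T-\sigma_j}(y(\sigma_j))\Big].\label{eq:rep}
\end{align}
\end{cor}

Our inductions use the hypothesis
\[
(H_T):\qquad D_S\ge0\ \text{ on }[0,1]^{n-1}\text{ for every }S<T,
\]
which is trivial for $T=1$. By Lemma~\ref{lem:rec} and Corollary~\ref{cor:rep}, it implies
\begin{equation}\label{eq:01}
\Delta^j_S\ge0\quad\text{and}\quad D_S\le1\qquad\text{for all $j$ and all $S<T$}.
\end{equation}
By Lemma~\ref{lem:swap}, \emph{the myopic policy is optimal provided that, for each $T$, $(H_T)$ implies $D_T\ge0$.}

Now let $k=1$ and $n\ge3$, and consider a run on $n-1$ channels with $y_1=1$. Cut the time axis after each success, and call the pieces \emph{visits}. A failed channel stays at the head of the list, so each visit is spent on one channel. The first visit consists of slot $0$. Call a slot $t\ge1$ a \emph{discovery} if the channel sensed in it has not been sensed before. Every discovery begins a visit. The first one is slot $1$, in which channel $n-1$ is sensed.

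\begin{lemma}\label{lem:visit}
Let $k=1$. If a visit other than the first has odd length $\ell$, then the next visit returns to the channel of the preceding visit, whose belief is then $u_{\ell+1}$. Consequently every discovery after slot $1$ immediately follows a visit of even length, and successive discoveries are at least two slots apart.
\end{lemma}

\begin{IEEEproof}
When the visit begins, the preceding channel has just had a success. It is therefore last in the list, with belief $u_1$. Each slot of the visit reverses the order of the unsensed channels. After an odd number $\ell$ of slots the preceding channel is first among them, with belief $u_{\ell+1}$. The success that ends the visit brings it to the head of the list.
\end{IEEEproof}

The following example gives sharpness. We state it for general $k$.

\begin{ex}\label{ex:sharp}
Let $m=n-2k\ge1$, $p_{01}=1$ and $p_{11}=0$. Each channel is then either \emph{even} (good exactly in the even slots) or \emph{odd}. Take the initial belief $(1[k],(1-\varepsilon)[m+1],0[k-1])$ with $0<\varepsilon<1$. Thus $k$ channels are known to be even, $k-1$ are known to be odd, and each of the other $m+1$ is odd with probability $\varepsilon$.

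The myopic policy earns $k$ in every even slot. In each odd slot it tests one more uncertain channel, until it finds an odd one or has tested them all. Its expected reward in slot $2i-1$ is $k-(1-\varepsilon)^{\min(i,m+1)}$.

A second policy tests an uncertain channel already in slot $0$, in place of a known even one, and is myopic afterwards. It loses $\varepsilon$ in slot $0$ and earns $k-(1-\varepsilon)^{\min(i+1,m+1)}$ in slot $2i-1$. For every $T\ge2m$ its advantage over the myopic policy is
\[
\varepsilon\Big(\sum_{i=1}^{m}\beta^{2i-1}(1-\varepsilon)^i-1\Big).
\]
This is positive for small $\varepsilon$ whenever $\sum_{i=1}^m\beta^{2i-1}>1$.
\end{ex}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assume $(H_T)$. The sum in \eqref{eq:rep} has one term for each discovery, and there are at most $n-2$ discoveries. By Lemma~\ref{lem:visit} the $i$th occurs no earlier than slot $2i-1$. Using \eqref{eq:01} and $0\le y_j\le1$, we obtain
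\[
D_T(y)\ge1-\sum_{i=1}^{n-2}\theta^{2i-1}\ge0 .
\]
This proves (i). Example~\ref{ex:sharp} with $k=1$ has $m=n-2$ and $\theta=\beta$, which proves (ii) and the necessity in (iii). The sufficiency in (iii) follows from (i), since $\theta\le\beta$.
\end{IEEEproof}

Sharpness does not depend on the channels being deterministic. The myopic value and the value of any fixed history-dependent policy are polynomials in $(\beta,p_{01},p_{11})$. For $\theta_n<\theta<1$, the strict inequality in Example~\ref{ex:sharp} therefore persists with $p_{01}=1-p_{11}=(1+\delta)/2$ and $\beta=\theta/\delta$, when $\delta<1$ is close to $1$.

\section{The Case of an Arbitrary Discount Factor}\label{sec:68}

When $\delta$ is well below $1$, discoveries are unlikely to occur at the fastest possible rate. This leads to a statement with the same conclusion as the main theorem of \cite{ALJZK}, under a much weaker hypothesis.

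\begin{theorem}\label{thm:68}
Let $k=1$. If $p_{11}\ge p_{01}-0.68$, then the myopic policy is optimal for every $n$ and every $\beta\le1$. The statement is false with $0.69$ in place of $0.68$.
\end{theorem}

\subsection{$p_{01}-p_{11}\le0.68$}

We first exhibit a cancellation in \eqref{eq:rep} that holds for any $k$. Fix $T$ and assume $(H_T)$. The function $D_T$ does not depend on $y_k$ and is affine in each other entry. To prove $D_T\ge0$, we may therefore assume that $y_k=1$ and $y_j\in\{0,1\}$ for $j>k$.

Call a channel $j>k$ \emph{marked} if $y_j=1$. Call slot $t$ a \emph{hit} if $t=\sigma_j$ and $I_j=1$ for some marked $j$. There is at most one such $j$ for each $t$. If $t$ is a hit, define
\[
\Phi_t=E\Big[\sum_{\text{hits }s\ge t}\theta^{s-t}D_{T-s}(y(s))\ \Big|\ \mathcal F_t\Big],
\]
where $\mathcal F_t$ is the history before the observation in slot $t$. Then $\Phi_t\ge0$, and $\Phi_t=0$ for $t\ge T$. If $t_1\ge1$ is the first hit, \eqref{eq:rep} becomes
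\begin{equation}\label{eq:first}
D_T(y)=1-E\big[\theta^{t_1}\Phi_{t_1}\big].
\end{equation}
Here and below, a term that refers to a nonexistent hit is zero.

\begin{lemma}\label{lem:cancel}
Assume $(H_T)$. Let $t$ be a hit and $t'$ the next hit. Then
\[
\Phi_t\le1+(1-u_t)\,E^0\big[\theta^{t'-t}\Phi_{t'}\big],
\]
where $E^0$ refers to the continuation of the run when the channel in position $k$ fails in slot $t$.
\end{lemma}

\begin{IEEEproof}
We may assume $S=T-t\ge1$. Put $z=y(t)$, and let $M$ be the set of positions in $z$ of the marked channels that are not sensed in slots $0,\dots,t$. These channels, like the one in position $k$, started with belief $1$ and have not yet been observed. Hence $z_j=u_t$ for $j\in M\cup\{k\}$. By \eqref{eq:rep1} and \eqref{eq:aff},
\[
\Phi_t=D_S(z)+u_t\sum_{j\in M}\Delta^j_S(z^{(1)})+(1-u_t)\sum_{j\in M}\Delta^j_S(z^{(0)}).
\]
By \eqref{eq:key} and \eqref{eq:01}, the first two terms add up to at most $1$. By \eqref{eq:rep1}, the last sum equals $E^0[\theta^{t'-t}\Phi_{t'}]$.
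\end{IEEEproof}

Return to $k=1$. From the start of a visit other than the first, let $L$ be the number of slots until a visit of even length has been completed. By Lemma~\ref{lem:visit}, the next discovery is at least $L$ slots away. The same lemma shows that the law of $L$ depends only on the belief $w$ with which the visit starts. Put $R(w)=E\,\delta^L$, with $\delta^\infty=0$, and put $G=R(0)$. Thus $G$ is the mean of $\delta^L$ given that the visit begins with a failure.

\begin{lemma}\label{lem:G}
If $0.618\le\delta\le0.68$, then $p_{10}G\le h:=0.3479$.
\end{lemma}

\begin{IEEEproof}
Write $q=p_{01}$, $b=1-q$ and $c=p_{10}=\delta+b$. Conditioning on the first observation gives
\[
R(w)=w\delta R(u_2)+(1-w)G .
\]
Since $1-u_2=c(1-\delta)$, the case $w=u_2$ yields $R(u_2)=cG/(1+\delta c)$. Therefore
\[
R(w)=G\Big(1-\frac{w}{1+\delta c}\Big)\le G .
\]
By \eqref{eq:u}, $u_4\ge\delta(1-\delta+\delta^2)$. Hence $R(u_4)\le(1-\eta)G$, where
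\[
\eta=\frac{\delta}{1+\delta}\,(1-\delta+\delta^2)\le0.41\times0.7824<\frac13 .
\]
A visit that begins with a failure has length $\ell\ge2$ with probability $b^{\ell-2}q$. So
\[
G=\sum_{\ell\ge2\text{ even}}b^{\ell-2}q\delta^\ell+\sum_{\ell\ge3\text{ odd}}b^{\ell-2}q\delta^\ell R(u_{\ell+1})
\le\frac{q\delta^2+bq\delta^3G}{1-\delta^2b^2}-\eta\,bq\delta^3G .
\]
Equivalently,
\[
G\,(1-\delta^2b^2-Kbq)\le q\delta^2,\qquad K=\delta^3(1-\eta)+\eta\delta^5b^2 .
\]
As $b\le1-\delta$, we have
\[
K\le\frac{\delta}{1+\delta}\,(\delta^2+\delta^4-\delta^5)+\frac13\,\delta^5(1-\delta)^2 .
\]
Both terms increase on $[0,0.68]$, so $K\le0.2149+0.0050<0.22$. Using $\delta^2\le0.4624$ and $c\le0.68+b$, we get
\[
cG\le\frac{0.4624\,(0.68+b)(1-b)}{1-0.22\,b-0.2424\,b^2}.
\]
The denominator is positive. Multiplying it by $h$ and subtracting the numerator leaves at least
\[
0.03346-0.22451\,b+0.378\,b^2 .
\]
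This quadratic is positive, because $0.22451^2<0.0505<4\times0.03346\times0.378$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the first part of Theorem~\ref{thm:68}]
By Theorem~\ref{thm:main} we may assume $n\ge4$ and $0.618\le\delta\le0.68$. On this interval,
\[
\kappa_t\le0.7824\ \ (t\ge3),\qquad \kappa_t\le0.682\ \ (t\ge5),\qquad \kappa_t\le0.64\ \ (t\ge7).
\]
Indeed, $\kappa_t\le(1+\delta^s)/(1+\delta)$ for $t\ge s$. By convexity, an inequality $1+\delta^s\le C(1+\delta)$ need only be checked at the two endpoints, where it holds in each of the three cases.

Assume $(H_T)$. Every hit is a discovery. So for successive hits $t<t'$ we have $t'-t\ge L\ge2$, with $L$ counted from slot $t$, and $\theta^{t'-t}\le\delta^L$. Lemmas~\ref{lem:cancel} and~\ref{lem:G} and \eqref{eq:u} then show that
\[
\Phi_t\le1+\kappa_t\,h\,B
\]
whenever $B\ge0$ bounds $\Phi_s$ at all hits $s\ge t+2$. We obtain the following bounds, the first of them by backward induction on $t$:
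\begin{align*}
\Phi_t&\le1.2865\quad(t\ge7), &&\text{since }\ 1+0.64\,h\times1.2865\le1.2865,\\
\Phi_t&\le1.3053\quad(t\ge5), &&\text{since }\ 1+0.682\,h\times1.2865\le1.3053,\\
\Phi_t&\le1.3553\quad(t\ge3), &&\text{since }\ 1+0.7824\,h\times1.3053\le1.3553.
\end{align*}
Slot $2$ is never a hit. Suppose that slot $1$ is a hit and a failure. Then $L=2$ with probability $p_{01}$. Otherwise $L\ge4$, and so $t'\ge5$. Since $p_{10}+p_{01}=1+\delta$, we have $p_{10}p_{01}\le0.84^2$. Lemma~\ref{lem:cancel} gives
\begin{align*}
\Phi_1&\le1+p_{10}\big(1.3053\,G+0.05\,p_{01}\delta^2\big)\\
&\le1+1.3053\,h+0.05\times0.84^2\times0.4624<1.4705 .
\end{align*}
By \eqref{eq:first}, $D_T(y)\ge1-0.68\times1.4705>0$, which completes the induction.
\end{IEEEproof}

\subsection{Counterexamples}

Let $k=1$ and $\mathbf 1=(1,\dots,1)$. If $D_T(\mathbf 1)<0$, then the myopic policy is not optimal. To see this, start from the belief $(1,1-\varepsilon,\dots,1-\varepsilon)$. By \eqref{eq:swap}, exchanging the first two channels of the list gains $-\varepsilon D_T((1-\varepsilon)\mathbf 1)$, which is positive for small $\varepsilon$. The next example thus completes the proof of Theorem~\ref{thm:68}.

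\begin{ex}\label{ex:69}
Let $n=6$, $T=8$, $\beta=1$, $p_{11}=0$ and $p_{01}=\delta=0.69$. Put $b=0.31$. Then $u_2=\delta$, $u_3=0.2139$, $u_4=0.542409$ and $u_5=0.3157\ldots$. We evaluate \eqref{eq:rep} at $y=\mathbf 1$.

At every discovery the list ends in $p_{11}=0$. For such a list, \eqref{eq:rep} and Lemma~\ref{lem:visit} give $D_1=D_2=D_3=1$. So the factor $D$ in \eqref{eq:rep} equals $1$ at discoveries in slots $5,6,7$. It also equals $1$ in slot $1$, where all beliefs are $0$. Slot $1$ is a failure, so slots $2$ and $4$ are not discoveries.

Slot $3$ is a discovery with probability $\delta$, and the list is then $z=(u_3,u_3,u_3,u_3,0)$. In the run from $z^{(1)}$, slot $3$ is a discovery with probability $b\delta$ and slot $4$ with probability $b\delta^2$. Hence
\[
D_5(z)=1-u_3\,b\,(\delta^4+\delta^6)>0.977 .
\]
The following sequences of observations, starting in slot $1$, are followed by a discovery.
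\[
\begin{array}{c|l|l}
\text{slot}&\text{observations}&\text{total probability}\\ \hline
5&0101,\ 0001&\delta^2(1-u_3)+b^2\delta>0.44\\
6&00101&b\delta^2(1-u_4)>0.067\\
7&010101,\ 000101,\ 010001&\delta^3(1-u_3)(1-u_5)+b^2\delta^2(2-u_3-u_5)>0.24
\end{array}
\]
All other discoveries contribute nonnegative terms to the sum in \eqref{eq:rep}. Therefore
\[
D_8(\mathbf 1)\le1-\delta-0.977\,\delta^4-0.44\,\delta^5-0.067\,\delta^6-0.24\,\delta^7<-0.005 .
\]
\end{ex}

For somewhat larger $\theta$, the policy fails for \emph{all} parameters with that value of $\theta$.

\begin{ex}\label{ex:77}
Let $n\ge4$ and $\theta\ge0.77$, and put $a=p_{11}$. For any list ending in $a$, \eqref{eq:rep} gives $D_1=1$, $D_2=1-a\theta$ and $D_3=1-a\theta+a^2\theta^2$. In the run from $\mathbf 1$, slot $3$ is a discovery with probability $(1-a)(a+\delta)$. Hence
\begin{align*}
D_4(\mathbf 1)&=1-\theta(1-a\theta+a^2\theta^2)-\theta^3(1-a)(a+\delta)\\
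&=1-\theta+a\theta^2-\theta^3\big(\delta+a(1-\delta)\big).
\end{align*}
This expression increases with $a$. Using $a\le1-\delta$ and then $\delta\ge\theta\ge0.77$, we get
\[
D_4(\mathbf 1)\le(1-\theta)(1+\theta^2)-\theta^3(1-\theta+\theta^2)\le0.367-0.375<0 .
\]
\end{ex}

\section{Sensing Several Channels per Slot}\label{sec:k}

For $k>1$, new channels can be sensed in consecutive slots, so Lemma~\ref{lem:visit} does not apply. The critical discount factor is nevertheless the same.

\begin{theorem}\label{thm:k}
Let $1\le k\le n-1$. The myopic policy is optimal under each of the conditions
\[
\text{(i) }\ \beta(1+\beta)\delta\le1,\qquad\text{(ii) }\ \delta\le5/9,\qquad\text{(iii) }\ k\ge n-2 .
\]
For each fixed $k$, it is optimal for all $n$ and all transition probabilities if and only if $\beta\le(\sqrt5-1)/2$.
\end{theorem}

\begin{IEEEproof}
(i) Put $\Psi_T(y)=\sum_{j>k}y_j\Delta^j_T(y)$. By \eqref{eq:key} it suffices to show that $\Psi_T\le1$ on $[0,1]^{n-1}$ for all $T$. Suppose that this holds for all $S<T$. Then $(H_T)$ holds. Moreover, \eqref{eq:aff} and \eqref{eq:key} give, for $1\le S<T$ and every $z$,
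\begin{equation}\label{eq:plus}
\sum_{j\ge k}z_j\Delta^j_S(z)=z_k+(1-z_k)\Psi_S(z^{(0)})\le1 .
\end{equation}
For $S\le0$ the left side is zero.

Apply \eqref{eq:move} to each term of $\Psi_T(y)$. Channels with $j^+<k$ contribute nothing. At most one channel has $j^+=k$, and it contributes at most $\theta$. To the remaining channels apply \eqref{eq:move} once more. In slot $2$ such a channel has belief $\tau^2(y_j)$. This is at least $\delta y_j$, because $\tau^2$ is affine, $\tau^2(0)\ge0$, and $u_2\ge\delta$ by \eqref{eq:u}. By \eqref{eq:01} and \eqref{eq:plus},
\[
\Psi_T(y)\le\theta+\frac{\theta^2}{\delta}\,E_y\Big[\sum_{i\ge k}y_i(2)\,\Delta^i_{T-2}(y(2))\Big]
\le\theta+\frac{\theta^2}{\delta}=\beta(1+\beta)\delta\le1,
\]
where $y_i(2)$ is the $i$th entry of the list $y(2)$.

(ii) By (i) we may assume $1/2<\delta\le5/9$. Assume $(H_T)$, and use Lemma~\ref{lem:cancel} with $t'\ge t+1$. For $t\ge3$ we have $1-u_t\le1-\delta+\delta^2\le61/81$. Since $1+\frac{61}{81}\cdot\frac59\cdot1.72<1.72$, backward induction gives $\Phi_t\le1.72$ at hits $t\ge3$. It follows that
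\[
\Phi_2\le1+1.72\,\delta(1-\delta)\le1.43,\qquad
\Phi_1\le1+\max\{1.43\,\delta,\ 1.72\,\delta^2\}<9/5 .
\]
Now \eqref{eq:first} gives $D_T\ge0$.

(iii) The sum in \eqref{eq:rep} has at most one term, and under $(H_T)$ that term is at most $1$.

Finally, $\beta\le(\sqrt5-1)/2$ implies (i). For larger $\beta$ we have $\sum_{i=1}^m\beta^{2i-1}>1$ for some $m$, and Example~\ref{ex:sharp} applies with $n=2k+m$.
\end{IEEEproof}

\section{Infinite Horizon}\label{sec:inf}

As in \cite{ALJZK}, the finite horizon results carry over because the myopic policy does not depend on $T$.

\begin{theorem}\label{thm:inf}
If $\beta<1$, the myopic policy solves (P2) for every initial belief under each of the sufficient conditions of Theorems~\ref{thm:main}--\ref{thm:k}. The thresholds $\theta_n$ and $(\sqrt5-1)/2$ on $\beta$ are also exact for (P2). The myopic policy solves (P3) for every initial belief if $k=1$ and $\delta\le0.68$, or if $\delta\le5/9$, or if $k\ge n-2$.
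\end{theorem}

\begin{IEEEproof}
Let $\pi^*$ be the myopic policy. In each case $J^{\pi^*}_T(\omega)\ge J^\pi_T(\omega)$ for all $\pi$, $T$ and $\omega$. For (P2), let $T\to\infty$. For (P3), divide by $T$ and take the lower limit. The advantage in Example~\ref{ex:sharp} is the same for all $T\ge2m$, which gives exactness for (P2).
\end{IEEEproof}

\section{Discussion and Related Work}\label{sec:related}

Koole, Liu and Righter \cite{KLR} proved the optimality of a myopic rule for two-state Markov users, under conditions on the model, by showing that the value is linear in each belief. The list structure is due to \cite{ZKL}, and an early result for arbitrary $n$ under restricted parameters appears in \cite{JKZL}. The functions $Z_T$, the exchange formula \eqref{eq:swap} and Lemma~\ref{lem:swap} come from \cite{ALJZK,AL}. The one-step computation behind \eqref{eq:move} also occurs in \cite{ALJZK}, where it is used to propagate a sign. Like the counterexample in \cite{ALJZK}, ours start from beliefs close to $1$. The new ingredients are the identity \eqref{eq:key}, which closes the recursion, and its analysis through first sensing times.

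The closest later work is that of Liu, Liu and Ahmad \cite{LLA}, who let the user transmit on only some of the sensed channels. For our reward and $\delta>0$, their finite horizon conditions are $\beta\le1/2$ or $k=n-1$. They also give an infinite horizon condition on the transition probabilities. In Table~I of the arXiv version it specializes to $\min\{\delta,1/(2(1-\delta))\}\le1$. Read literally this would hold for every $\delta$, which Example~\ref{ex:sharp} rules out for (P2). Its second term corresponds to $\delta\le1/2$.

The product of the discount factor and the correlation appears in the geometric-series bounds of Wang, Chen, Liu and Al Agha \cite{WCLA}. They treat positively correlated, nonidentical channels with sensing errors, and for a linear reward they require $\beta(p_{11}-p_{01})\le1/2$ for every channel. The same constant would result from \eqref{eq:rep} if we allowed a discovery in every slot. Sufficient conditions for channels with more than two states are given in \cite{OT,WCY}, and for imperfect observations in \cite{LWZ}. A recent survey is \cite{NM}.

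Liu and Zhao \cite{LZ} proved that the present bandit is indexable, and that Whittle's index policy coincides with the myopic policy for identical channels. Theorem~\ref{thm:inf} therefore also gives new ranges in which Whittle's policy is exactly optimal with finitely many arms.

\section{Conclusion}\label{sec:concl}

For single-channel sensing with $n\ge4$, the myopic policy is always optimal when $\beta(p_{01}-p_{11})\le\theta_n$. It can fail as soon as this product exceeds $\theta_n$, and it always fails for some initial belief once the product reaches $0.77$. The critical discount factor for arbitrarily many channels is $(\sqrt5-1)/2$, however many are sensed per slot. Without discounting and with $k=1$, the largest bound on $p_{01}-p_{11}$ that guarantees optimality for all $n$ lies between $0.68$ and $0.69$. We have not determined its exact value. Our counterexamples concern the finite horizon and discounted criteria, so we make no claim of sharpness for the average reward.

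\end{document}
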